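# Sharp Convergence Analysis of an Inexact Gradient Method with Step Sizes up to $2/L$ or Periodic Step Sizes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Macedo and Bueno proved that the inexact gradient method drives the gradient of every $L$-smooth function with a minimizer to zero, under three step size strategies and summability conditions on the errors. This study determines exactly which prescribed step sizes in $[0,2/L]$ and error tolerances give that guarantee, in each dimension. When the step sizes approach or equal $2/L$, the usual aggregation of errors over time windows is no longer sufficient, and the answer depends on the dimension. For step sizes $(2-k^{-\sigma})/L$, $0<\sigma<1$, and tolerances $k^{-\tau}$, the condition is $\tau>\max\{\sigma,1/2\}$ on the line and $\tau>(1+\sigma)/2$ in every higher dimension. Periodic step sizes are treated with no upper bound. For them, the guarantee holds for all lower bounded $L$-smooth functions on $\ell^2$ if and only if it holds for the exact method and the products of step sizes and tolerances are quadratically summable.

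**KEYWORDS.** Inexact Gradient Method. Nonconvex Optimization. Necessary and Sufficient Conditions.

**Paper topics** (Nonlinear Optimization, Continuous Optimization)

## 1. Introduction

A gradient obtained from finite differences, a simulation, or an inner solver carries an error, and reducing that error is expensive. The user of a gradient method must therefore choose two sequences: the step sizes $t_k$ and the error tolerances $\delta_k$. It is natural to ask which choices guarantee that the gradient tends to zero.

Many sufficient conditions are known. Bertsekas and Tsitsiklis [2000] treated diminishing step sizes with errors proportional to the step size. Khanh et al. [2024] allowed $t_k\downarrow0$, $\sum t_k=\infty$, $\sum t_k\delta_k<\infty$, and $\limsup\delta_k<2$. Macedo and Bueno [2025], whose setting is adopted here, required $\sum\delta_k^2<\infty$ for step sizes in a compact subset of $(0,1/L)$, and $\sum\delta_k<\infty$ when $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Recently, Mordukhovich and Pérez-Aros [2026] obtained stationary limit points for a proximal reshuffling method under $\sum t_k=\infty$ and $\sum(t_k^3+t_k\delta_k^2)<\infty$.

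The closest results group the iterations into time windows over which the step sizes add up to a constant. Conditions of this type characterize the convergence of certain stochastic approximation schemes [Wang et al., 1996]. Building on Tadić [2015], Qiu et al. [2024] gave a pathwise argument showing that, for diminishing step sizes, quadratically summable window errors suffice. Large step sizes have mainly been studied under convexity or with exact gradients. For convex functions, $\sum t_k(2-Lt_k)=\infty$ is the classical condition of Groetsch [1972]. For nonconvex functions, Abbaszadehpeivasti et al. [2022] and Rotaru et al. [2024] derived exact worst-case rates from interpolation inequalities.

This study proves two necessary and sufficient conditions. Theorem 4.7 covers all step sizes in $[0,2/L]$ and all tolerances. Away from $2/L$, it reduces to the window condition above, so its novelty lies at the end of the interval. There, errors accumulate in a slowly damped oscillation and must be grouped by the weights $Lt_k(2-Lt_k)$. In dimension two or higher, the grouped errors must be quadratically summable, because the oscillation can be converted into a lasting increase of the objective function. On the line this conversion is impossible, and a strictly weaker condition is exact. Theorem 4.8 allows step sizes above $2/L$. It identifies the admissible tolerances for every periodic schedule whose exact method converges on all lower bounded $L$-smooth functions on $\ell^2$.

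Section 2 recalls an interpolation theorem. Section 3 describes the method and its descent properties. Section 4 proves the results, Section 5 gives examples, and Section 6 concludes.

## 2. Mathematical Preliminaries

This section collects the facts about smooth functions that are used later. They hold in every real Hilbert space.

**Definition (Smoothness).** For $L>0$, a differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz.

Every 1-smooth function $f$ satisfies the standard bounds

$$|f(z')-f(z)-\langle\nabla f(z),z'-z\rangle|\le\tfrac12\|z'-z\|^2,\qquad \|\nabla f(z)\|^2\le2\,(f(z)-\inf f).\tag{1}$$

**Definition (Compatible Jets).** A *jet* is a triple $J=(z,g,\varphi)$ of two vectors and a number. The jet of $f$ at $z$ is $(z,\nabla f(z),f(z))$. With $p=z-g$ and $v=\varphi-\frac12\|g\|^2$, define

$$\begin{aligned}\Sigma(J,J')&=\varphi-\varphi'+\tfrac12\langle g+g',z'-z\rangle+\tfrac14\|z'-z\|^2-\tfrac14\|g'-g\|^2\\&=v-v'+\langle g',p'-p\rangle+\tfrac14\|p'-p\|^2.\end{aligned}\tag{2}$$

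Two jets are *compatible* if $\Sigma(J,J')\ge0$ and $\Sigma(J',J)\ge0$.

**Lemma 2.1 (Smooth Interpolation).** *The members of a family of jets are jets of one 1-smooth function if and only if they are pairwise compatible. This function can be chosen to be at least $\inf_J v$ everywhere.*

*Proof.* The equivalence is due to Wells [1973] and Le Gruyer [2009]. Azagra et al. [2018] showed that one such function is $\operatorname{conv}(q+\frac12\|\cdot\|^2)-\frac12\|\cdot\|^2$, where $q=\inf_J\{v+\frac12\|\cdot-p\|^2\}$ and $\operatorname{conv}$ denotes the convex envelope. The lower bound follows from $q\ge\inf_Jv$. □

By (2), for each $C$ there is a distance $\Delta(C)$ with the following property: two jets whose gradients and values are bounded by $C$ are compatible whenever $\|z-z'\|\ge\Delta(C)$.

## 3. Inexact Gradient Method (IGM)

Let $F:\mathbb R^m\to\mathbb R$ be $L$-smooth, and fix non-negative sequences $(t_k)$ and $(\delta_k)$. The IGM is

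$$z_{k+1}=z_k-t_k\overline\nabla_kF(z_k),\qquad\|\overline\nabla_kF(z_k)-\nabla F(z_k)\|\le\delta_k,\qquad k\in\mathbb N_0.$$

As with finite differences, the approximation may depend on $k$. Put $f=F/L$, $h_k=Lt_k$, and $a_k=t_k\delta_k$. Then $f$ is 1-smooth, and the IGM generates exactly the sequences

$$z_{k+1}=z_k-h_kg_k+u_k,\qquad g_k=\nabla f(z_k),\qquad\|u_k\|\le a_k.\tag{3}$$

These are called *trajectories*. The IGM is *convergent in dimension $m$* if $g_k\to0$ for every $L$-smooth $F:\mathbb R^m\to\mathbb R$ with a minimizer and every trajectory. If also $\delta_k\to0$, the inexact gradients then vanish as well.

Until Section 4.4, assume $h_k\in[0,2]$. Write

$$f_k=f(z_k),\qquad\gamma_k=\|g_k\|,\qquad e_k=a_k\gamma_k+\tfrac12a_k^2,\qquad\theta_k=h_k(2-h_k)\in[0,1].$$

Note that $1-|1-h_k|\le\theta_k\le2h_k$. The first inequality below is the usual one. The second limits the growth of the gradient even when $\theta_k=0$.

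**Lemma 3.1 (Two Descent Inequalities).** *Every trajectory satisfies*

$$f_{k+1}\le f_k-\tfrac12\theta_k\gamma_k^2+e_k,\tag{4}$$

$$f_{k+1}+\tfrac12\gamma_{k+1}^2\le f_k+\tfrac12\gamma_k^2+2e_k.\tag{5}$$

*Proof.* Let $d=z_{k+1}-z_k$, $w=g_{k+1}-g_k$, and $c=g_k+d/2$. Since $\|g_k+d\|\le|1-h_k|\gamma_k+a_k$,

$$\langle c,d\rangle=\tfrac12\big(\|g_k+d\|^2-\gamma_k^2\big)\le-\tfrac12\theta_k\gamma_k^2+e_k.$$

By (1), $f_{k+1}-f_k\le\langle c,d\rangle$, which proves (4).

Next, $\|w\|\le\|d\|$, so the factor $\frac14$ in the compatibility inequality can be raised to $\frac12$. This gives

$$f_{k+1}-f_k+\tfrac12(\gamma_{k+1}^2-\gamma_k^2)\le\langle g_k+\tfrac w2,d+w\rangle+\tfrac12\big(\|d\|^2-\|w\|^2\big)=\langle c,d\rangle+\langle c,w\rangle.$$

Finally,

$$\langle c,w\rangle\le\|c\|\|d\|\le\big((1-\tfrac{h_k}2)\gamma_k+\tfrac{a_k}2\big)(h_k\gamma_k+a_k)=\tfrac12\theta_k\gamma_k^2+e_k.$$

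Adding the two bounds yields (5). □

Suppose that $\sum\theta_k=\infty$. Set $k_0=0$ and divide $\mathbb N_0$ into consecutive *blocks* $I_n=\{k_n,\dots,k_{n+1}-1\}$, closing each block as soon as its sum of $\theta_k$ reaches 1. Define the *windows* $W_n$ in the same way with $h_k$ in place of $\theta_k$. Thus $1\le\sum_{I_n}\theta_k<2$ and $1\le\sum_{W_n}h_k<3$. Let

$$A_n=\sum_{k\in I_n}t_k\delta_k,\qquad B_n=\sum_{k\in W_n}t_k\delta_k,\qquad M_n=\max_{k\in I_n}\gamma_k.$$

**Lemma 3.2 (Block Descent).** *The sequence $\Phi_k=f_k-2\sum_{j<k}e_j$ is non-increasing, and*

$$\gamma_k^2\le4(\Phi_{k_{n-1}}-\Phi_k),\qquad\forall n\ge1,\ k\ge k_n.\tag{6}$$

*Proof.* By (4), $2(\Phi_j-\Phi_{j+1})\ge\theta_j\gamma_j^2\ge0$. Hence an index $j$ that minimizes $\gamma_j$ on $I_{n-1}$ satisfies $\gamma_j^2\le2(\Phi_{k_{n-1}}-\Phi_{k_n})$. By (5), $\gamma_k^2\le\gamma_j^2+2(\Phi_j-\Phi_k)$. Monotonicity now gives (6). □

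## 4. Convergence Analysis

This section shows that convergence in dimension $m\ge2$ is equivalent to

$$\sum_k\theta_k=\infty\quad\text{and}\quad\sum_nA_n^2<\infty,\tag{A}$$

and that convergence in dimension one is equivalent to

$$\sum_k\theta_k=\infty,\quad A_n\to0,\quad\text{and}\quad\sum_nB_n^2<\infty.\tag{B}$$

Periodic step sizes are considered last.

### 4.1. Sufficiency in Every Dimension

**Theorem 4.1 (Convergence under Condition A).** *Let $t_k\in[0,2/L]$, let (A) hold, and let $F$ be $L$-smooth and lower bounded. Along every trajectory, $F(z_k)$ converges and*

$$\sum_{n=0}^\infty\max_{k\in I_n}\|\nabla F(z_k)\|^2\le20L\,(F(z_0)-\inf F)+272L^2\sum_{n=0}^\infty A_n^2.\tag{7}$$

*In particular, $\nabla F(z_k)\to0$.*

*Proof.* By (6), $M_n^2\le4(\Phi_{k_{n-1}}-\Phi_{k_{n+1}})$ for $n\ge1$. By (5), $M_0^2\le\gamma_0^2+2(\Phi_0-\Phi_{k_1})$. Using (1) and $\sum_{I_n}e_k\le A_nM_n+A_n^2/2$, one obtains

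$$\sum_{n<N}M_n^2\le\gamma_0^2+8(\Phi_0-\Phi_{k_N})\le10(f_0-\inf f)+\sum_{n<N}(16A_nM_n+8A_n^2).$$

Since $16A_nM_n\le M_n^2/2+128A_n^2$, inequality (7) follows. Consequently $\sum e_k<\infty$. The monotone sequence $\Phi_k$ is then lower bounded, so $f_k$ converges. □

### 4.2. Sufficiency on the Line

On the line, a trajectory can leave a component of a sublevel set only past one of its two endpoints. The next lemma uses this fact to show that the objective function cannot climb.

**Lemma 4.2 (No Climbing).** *Let (B) hold and $0<\epsilon\le1/2$. There is an index $K_\epsilon$ such that, for every 1-smooth $f:\mathbb R\to[0,\infty)$, every trajectory, and every $K\ge K_\epsilon$ with $f_K\le1$,*

$$f_k\le f_K+2\epsilon,\qquad\forall k\ge K.$$

*Proof.* For $k\in W_i$, $i\ge1$, let $\beta_k=B_{i-1}+B_i$. Then $\sum a_k\beta_k\le2\sum B_i^2<\infty$. Put $\alpha=\epsilon^2/5000$. Choose $K_\epsilon\ge k_2$ beyond $W_0$ such that $A_n\le\alpha$ for all blocks meeting $[K_\epsilon,\infty)$ and

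$$5\sum_{k\ge K_\epsilon}a_k\beta_k<\epsilon.\tag{8}$$

Write $\hat z_j=z_j-h_jg_j$. By (1), $f\le f_j$ on the segment from $z_j$ to $\hat z_j$.

Suppose that the conclusion fails, and fix $\lambda\in(f_K+\epsilon,f_K+2\epsilon)$. Let $U$ be the component of $\{f<\lambda\}$ containing $z_K$, and let $k\ge K$ be the first index with $z_{k+1}\notin U$. Since $\hat z_k\in U$, some endpoint $\xi$ of $U$ satisfies $|\xi-\hat z_k|\le a_k$. The first three steps show that

$$\gamma:=|f'(\xi)|\le4\beta_k.\tag{9}$$

For this purpose, replace $z_{k+1}$ by $\xi$, as (3) permits. After a reflection, $\xi$ is the right endpoint, and one may assume $f'(\xi)=\gamma>0$.

*Step 1: the recent gradients are small.* By (1), $|f'|\le2$ on $U$. Hence $\xi-z_K\ge\epsilon/2$, and $e_j\le3a_j$ for $K\le j\le k$. Let $k\in I_n$. If $K\ge k_{n-2}$, then (4) gives $\lambda-f_K\le9\alpha<\epsilon$, which is false. Thus $K<k_{n-2}$, so $f_{k_{n-2}}<\lambda$ and $\Phi_{k_{n-2}}-\Phi_{k+1}\le18\alpha$. By (6),

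$$\gamma_j\le\sqrt{72\alpha}\le\epsilon/8,\qquad k_{n-1}\le j\le k+1.\tag{10}$$

*Step 2: exact steps do not cross $b=\xi-\gamma/4$ from the left.* Suppose that $z_j\le b<\hat z_j$ for some $j\in[k_{n-1},k]$. Then $s=-g_j>0$ and $z_j+2s>b$. Smoothness gives $\gamma+s\le\xi-z_j<\gamma/4+2s$, so $s>3\gamma/4$. By (10),

$$z_j-s>b-3s\ge\xi-\epsilon/2\ge z_K.$$

Therefore $z_j-s\in U$, and (1) gives $\lambda>f(z_j-s)\ge f_j+s^2/2$. It follows that $f(b)\le f_j<\lambda-9\gamma^2/32$. However, (1) at $\xi$ gives $f(b)\ge\lambda-9\gamma^2/32$, a contradiction.

*Step 3: only errors carry the iterates from $b$ to $\xi$.* Let $d_j=(z_j-b)_+$. Since $f'\ge3\gamma/4$ on $[b,\xi]$, Step 2 implies

$$d_{j+1}\le\big(d_j-\tfrac34\gamma h_j\big)_++a_j,\qquad k_{n-1}\le j\le k.$$

Let $k\in W_i$ and $j_0=\max\{k_{n-1},\min W_{i-1}\}$. The interval $[j_0,k]$ contains $I_{n-1}$ or $W_{i-1}$, so its sum of $h_j$ is at least $1/2$. Its sum of $a_j$ is at most $\beta_k$. Iterating from $d_{j_0}\le\gamma/4$ yields

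$$\gamma/4=d_{k+1}\le\big(\gamma/4-3\gamma/8\big)_++\beta_k,$$

which is (9).

*Step 4: covering the levels.* By (1) and (9), $0<\lambda-f(\hat z_k)\le\gamma a_k+a_k^2/2\le5a_k\beta_k$. As $\lambda$ was arbitrary, an interval of length $\epsilon$ is covered by the intervals $[f(\hat z_k),f(\hat z_k)+5a_k\beta_k]$, $k\ge K$, of the original trajectory. This contradicts (8). □

**Theorem 4.3 (Convergence under Condition B).** *Let $t_k\in[0,2/L]$, let (B) hold, and let $F:\mathbb R\to\mathbb R$ be $L$-smooth and lower bounded. Along every trajectory, $F(z_k)$ converges and $F'(z_k)\to0$.*

*Proof.* Assume $f\ge0$. For $\rho\ge1$, the sequence $z_k/\rho$ is a trajectory of the 1-smooth function $\rho^{-2}f(\rho\,\cdot)$. Rescale so that $f_K\le1$ for $K=K_{1/2}$. Lemma 4.2 shows that $(f_k)$ is bounded. Rescale again so that all $f_k\le1$. The lemma now gives $\limsup f_k\le\liminf f_k+2\epsilon$ for every $\epsilon$, so $f_k$ converges.

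By (1), $(\gamma_k)$ is bounded. Since $A_n\to0$, it follows that $\sum_{I_n}e_k\to0$. Hence $M_n^2\le4(\Phi_{k_{n-1}}-\Phi_{k_{n+1}})\to0$. □

### 4.3. Necessity

The counterexamples use the errors to climb many small stairs and then descend a fixed slope. Gaining height along nearly critical points is an idea that goes back to Whitney [1935], and Ríos-Zertuche [2020] used it for the subgradient method. The difficulty here is that a block may contain arbitrarily many steps close to $2/L$, each with a tiny error. Such errors cannot push the iterates directly up a slope. They can, however, build up an oscillation, which the following function converts into height in three exact steps. Points of the plane are written $(x,y)$.

**Lemma 4.4 (Resonant Stair).** *There are an integer $D\ge22$ and a 1-smooth $G:\mathbb R^2\to\mathbb R$ such that:*

1. *$G=0$ for $y\le-D$, and $G=1$ for $y\ge D$;*
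2. *$\nabla G(0,y)=0$ for $y\le0$ and for $y\ge19.9$;*
3. *$\nabla G=(x,-y)$ on $[-16,16]\times[0,2]$, and $\nabla G=(x,0)$ on $[-16,16]\times[19.9,20.1]$;*
4. *the map $z\mapsto z-2\nabla G(z)$ sends $(15,2)\mapsto(-15,6)\mapsto(13,14)\mapsto(-13,20)$.*

*Proof.* Consider the following jets, where $s\ge0$, $|x|,|x'|\le16$, $0\le y\le2$, and $w\ge19.9$.

| Jet | $z$ | $g$ | $p$ | $v$ |
|---|---|---|---|---|
| $J_0$ | $(0,-s)$ | $(0,0)$ | $(0,-s)$ | $0$ |
| $J_1$ | $(x,y)$ | $(x,-y)$ | $(0,2y)$ | $-y^2$ |
| $J_2$ | $(-15,6)$ | $(-14,-4)$ | $(-1,10)$ | $-5$ |
| $J_3$ | $(13,14)$ | $(13,-3)$ | $(0,17)$ | $-1$ |
| $J_4$ | $(x',w)$ | $(x',0)$ | $(0,w)$ | $1$ |

The families $J_0$, $J_1$, and $J_4$ consist of jets of $0$, $(x^2-y^2)/2$, and $1+x^2/2$, respectively. Each is therefore internally compatible. For the other pairs, the second line of (2) gives:

| $i,j$ | $4\Sigma(J_i,J_j)$ | $4\Sigma(J_j,J_i)$ |
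|---|---|---|
| 0, 1 | $s^2$ | $s^2+4sy$ |
| 0, 2 | $s^2+4s+17$ | $(s+10)^2-19$ |
| 0, 3 | $s^2+22s+89$ | $(s+17)^2-4$ |
| 0, 4 | $(w+s)^2-4$ | $(w+s)^2+4$ |
| 1, 2 | $17-8y$ | $81+4x$ |
| 1, 3 | $89-44y$ | $285$ |
| 1, 4 | $w^2-4wy-4$ | $w^2+4$ |
| 2, 3 | $2$ | $234$ |
| 2, 4 | $(w-10)^2+4x'-23$ | $(w-10)^2+16(w-10)+81$ |
| 3, 4 | $(w-17)^2-8$ | $(w-17)^2+12(w-17)+8$ |

All entries are non-negative. From the family $J_4$, keep only the jets with $w\le20.1$ or $x'=0$. Add the jets of the constant $0$ on $\{y\le-D\}$ and those of the constant $1$ on $\{y\ge D\}$.

Each new pair either consists of jets of the same constant or lies at distance at least $D-21$. All gradients and values are bounded by 200. Hence the family is compatible when $D\ge\Delta(200)+22$, and Lemma 2.1 provides $G$. □

Property 1 and smoothness imply $\|\nabla G\|\le D$ and $|G|\le2D^2$. A second building block is the 1-smooth ramp $\psi$ defined by $\psi(0)=0$ and $\psi'(y)=(1-|y-1|)_+$. It equals $0$ for $y\le0$ and $1$ for $y\ge2$.

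The *budget* of a set of indices is its sum of $a_k$. On a segment of stationary points, a trajectory can wait, or move any distance up to the budget. A finite interval $I$ of indices *crosses* a function if some trajectory of that function, using the steps in $I$, goes from $(0,-D)$ to $(0,D)$ within $[-D,D]^2$.

**Lemma 4.5 (Crossing a Stair).** *Let $\Lambda_0=2D+8$ and $\Lambda=5400D\Lambda_0$.*

1. *If $\sum_Ih_k\le8$ and $I$ has budget at least $\Lambda_0$, then $I$ crosses $\psi(y)$ along the $y$-axis.*
2. *If $\sum_I\theta_k\le2$ and $I$ has budget at least $\Lambda$, then $I$ crosses $\psi(y)$ or $G$.*

*Proof.* For part 1, start at $y=-D$ and take $y_{k+1}=\min\{D,\ y_k-h_k\psi'(y_k)+a_k\}$. This sequence stays in $[-D,D]$. The gradient terms subtract at most 8 in total, so it reaches $D$ and remains there.

For part 2, suppose that no subinterval satisfies the hypotheses of part 1, since otherwise $I$ crosses $\psi(y)$. Then every $a_k<\Lambda_0$ for $k\in I$. One can thus cut from $I$ a run of $2700D$ consecutive intervals with budgets in $[\Lambda_0,2\Lambda_0)$. Group them in fives. Some group $P_1,\dots,P_5$ has a total sum of $\theta_k$ at most $\kappa=1/(270D)$.

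Let $\bar h_k$ be a point of $\{0,2\}$ nearest to $h_k$, so that $|h_k-\bar h_k|\le\theta_k$. Since $\sum_{P_3}h_k>8$, at least three indices of $P_3$ have $\bar h_k=2$. Let $i_1<i_2<i_3$ be the first three. A trajectory of $G$ is built in five phases, with $u_k=0$ unless stated otherwise.

*Approach.* During $P_1$, move along the axis from $(0,-D)$ to $(0,0)$.

*Excitation.* Let $\bar a$ be the budget of $P_2$. For $k\in P_2$, set

$$\pi_k^\pm=\prod_{k<j<i_1}(1\pm h_j),\qquad u_k=\frac{a_k}{\bar a}\Big(\frac{15}{\pi_k^-},\frac2{\pi_k^+}\Big).$$

Since $|\pi_k^-|\ge1-\kappa\ge15/16$, one has $\|u_k\|\le18a_k/\bar a\le a_k$. Consider the recursion $z_{k+1}=((1-h_k)x_k,(1+h_k)y_k)+u_k$ from the origin. Up to index $i_1$, it has $|x_k|\le16$ and non-decreasing $y_k$, and it ends at $z_{i_1}=(15,2)$. By property 3, it is a trajectory of $G$.

*Transfer.* Let $\bar z_k$ be the exact trajectory with steps $\bar h_k$ and $\bar z_{i_1}=(15,2)$. By property 4, $\bar z_{i_3+1}=(-13,20)$. Moreover,

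$$\|z_{k+1}-\bar z_{k+1}\|\le(1+\bar h_k)\|z_k-\bar z_k\|+D\theta_k.$$

Hence $\|z_k-\bar z_k\|\le27D\kappa=0.1$ for $i_1\le k\le i_3+1$. In particular, $z_{i_3+1}$ lies in the second rectangle of property 3.

*Damping.* In that rectangle, an exact step preserves $y$ and does not increase $|x|$. Errors directed toward the axis therefore bring $x$ to zero during $P_4$.

*Exit.* During $P_5$, move along the axis to $(0,D)$. □

**Lemma 4.6 (Staircase).** *Suppose that $\sum\theta_k=\infty$ and $\sum A_n^2=\infty$. For every index $K$, there are $\ell>0$ and a 1-smooth $S:\mathbb R^2\to\mathbb R$ such that:*

1. *$S=0$ for $y\le0$, $S=1$ for $y\ge\ell$, and $|S|,\|\nabla S\|\le3D^2$;*
2. *some trajectory goes from $z_K=(0,0)$ to $(0,\ell)$ in finitely many steps, with $|x|\le D$ throughout.*

*If $\sum\theta_k=\infty$ and $\sum B_n^2=\infty$, the same holds with $S$ depending only on $y$, $0\le S\le1$, and the trajectory on the $y$-axis.*

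*Proof.* Choose finitely many blocks after $K$ and numbers $0<\rho_n\le A_n/\Lambda$ with $\sum\rho_n^2=1$. By Lemma 4.5, each chosen block, with error bounds $a_k/\rho_n$, crosses some $S_n\in\{\psi(y),G\}$. Multiplying that trajectory by $\rho_n$ gives a trajectory of $\rho_n^2S_n(\cdot/\rho_n)$ with the original error bounds.

The rescaled function is 1-smooth, rises by $\rho_n^2$ across a horizontal strip, and is constant on each side. Stack these strips in order from $y=0$, adding constants so that the values match. The gradient vanishes on their boundaries, so the resulting function $S$ is 1-smooth. Its bounds follow from $\rho_n\le1$. Between the chosen blocks, the trajectory waits.

For the last assertion, use windows, $\rho_n\le B_n/\Lambda_0$, and part 1 of Lemma 4.5. □

**Theorem 4.7 (Characterization for Step Sizes up to $2/L$).** *Let $t_k\in[0,2/L]$ and $\delta_k\ge0$.*

1. *The IGM is convergent in dimension one if and only if (B) holds.*
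2. *For each $m\ge2$, the IGM is convergent in dimension $m$ if and only if (A) holds. If (A) fails, some $L$-smooth function on $\mathbb R^m$ with a minimizer has a trajectory with a non-stationary limit point.*

*Proof.* Sufficiency follows from Theorems 4.1 and 4.3. A counterexample extends to higher dimensions by ignoring the extra variables, so four cases remain.

*Case 1: $\sum\theta_k<\infty$.* Let $f(z)=z^2/2$ for $|z|\le1$ and $f(z)=|z|-1/2$ otherwise. Take zero errors, and choose $K$ with $\sum_{k\ge K}\theta_k\le1/2$. Each map $z\mapsto z-h_kf'(z)$ is onto, so $z_0$ can be chosen to give $z_K=1$. For $k\ge K$, one has $|z_k|=\prod_{K\le j<k}|1-h_j|\in[1/2,1]$. Thus limit points exist, and none is stationary.

In the remaining cases, $\sum\theta_k=\infty$.

*Case 2: $m=1$ and $A_n\not\to0$.* Let $f(z)=z^2/2$, and choose the errors so that $\gamma_{k+1}=|1-h_k|\gamma_k+a_k$. Then $a_k\le\gamma_{k+1}-\gamma_k+\theta_k\gamma_k$. Summing over a block gives

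$$A_n\le M_{n+1}+2M_n,\tag{11}$$

so $\gamma_k\not\to0$.

In Cases 3 and 4, $\sum a_k=\infty$. Any segment of stationary points can therefore be traversed in finite time, starting at any index.

The ramp $\psi$ can also be descended from $y=2$ to $y=-2$ with an iterate in $[1,7/4]$, where $\psi'\ge1/4$. To do so, take $u_k=-\min\{a_k,1/4\}$ until $y_k\le0$. The first iterate with $y\le7/4$ exceeds $7/4-1/2-1/4=1$. The first with $y\le0$ is at least $-5/4$, and from there the trajectory moves to $-2$ along stationary points.

*Case 3: $m=1$ and $\sum B_n^2=\infty$.* Let $f=0$ on $(-\infty,0]$. To the right, alternate one-dimensional staircases from Lemma 4.6 with mirror images of $\psi|_{[-2,2]}$. Each staircase is chosen for the index at which the trajectory reaches it. The resulting function is 1-smooth and has minimum $0$, while $\gamma_k\ge1/4$ infinitely often.

*Case 4: $m=2$ and $\sum A_n^2=\infty$.* Let $\Delta=\Delta(3D^2)$ and $X_i=i(\Delta+2D)$. Define the columns $Q_0=\{x\le D\}$ and $Q_i=\{|x-X_i|\le D\}$ for $i\ge1$. Prescribe the jets of $\psi(y)$ on $Q_0\cup\{y\le0\}$. Starting from $(0,-2)$, round $i=1,2,\dots$ proceeds as follows.

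- Move to $(X_i,0)$ within $\{y\le0\}$.
- Take a staircase $S^i$, of length $\ell_i$, for the current index. Prescribe the jets of $S^i(x-X_i,y)$ on $Q_i$. Climb it, and continue to $(X_i,Y_i)$, where $Y_i=\max\{2,\ell_1,\dots,\ell_i\}$.
- Prescribe the jets of the constant $1$ on the segment $[0,X_i]\times\{Y_i\}$. Move along it to $(0,Y_i)$, and then down to $(0,2)$.
- Descend the ramp to $(0,-2)$.

The prescribed jets are pairwise compatible. Indeed, those on one column belong to one 1-smooth function, and distinct columns are at distance at least $\Delta$. The jets on $Q_0$, on $\{y\le0\}$, and on all the segments belong to $\psi(y)$. The jets on $\{y\le0\}$ also belong to every translated staircase. The jets on the $i$-th segment belong to the staircases with index $j\le i$, and that segment is at distance at least $\Delta$ from $Q_j$ for $j>i$.

Lemma 2.1 provides a 1-smooth $f$ with these jets. It is bounded, because every point is within $\Delta$ of a column. To obtain a minimizer, add a compactly supported 1-smooth function with support in $\{y<-3\}$ and minimum below $\inf f$. Such a function is obtained by rescaling and translating a bump. The sum is 1-smooth because $f=0$ on $\{y\le0\}$, and the trajectory is unaffected.

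The trajectory visits $\{0\}\times[1,7/4]$ in every round. It therefore has a non-stationary limit point. □

On the trajectory of Case 2, (11) gives $\sum A_n^2\le9\sum M_n^2$, and also $2f_0\le M_0^2$. Hence (7) is optimal up to absolute constants for every choice of step sizes and tolerances satisfying (A).

### 4.4. Periodic Step Size

The restriction $t_k\le2/L$ is now dropped. Call a method *convergent on $\ell^2$* if $\nabla F(z_k)\to0$ for every lower bounded $L$-smooth $F:\ell^2\to\mathbb R$ and every trajectory. This implies convergence in every finite dimension. The proof below represents trajectories by Gram matrices, as in performance estimation [Taylor et al., 2017], and removes the errors by averaging over time shifts.

**Theorem 4.8 (Characterization for a Periodic Step Size).** *Let $(t_k)$ be any non-negative periodic sequence. The IGM is convergent on $\ell^2$ if and only if the exact gradient method with these step sizes is convergent on $\ell^2$ and $\sum(t_k\delta_k)^2<\infty$. In that case, $\sum\|\nabla F(z_k)\|^2<\infty$ for every lower bounded $L$-smooth $F$ and every trajectory.*

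*Proof.* Suppose that the IGM is convergent. Then so is the exact method, since zero errors are admissible. Choose $0<L'\le L$ with $t_k\le2/L'$ for all $k$. Every $L'$-smooth function is $L$-smooth, so Theorem 4.7, applied with $L'$ and $m=2$, gives $\sum a_k^2\le\sum A_n^2<\infty$.

Conversely, assume both conditions, and let $T$ be the period. Suppose that a trajectory of a lower bounded $f$ has $\sum\gamma_k^2=\infty$. Since

$$\gamma_{k+1}\le(1+h_k)\gamma_k+a_k,\tag{12}$$

it follows that $R_N=\sum_{n<N}\gamma_{nT}^2\to\infty$. For large $N$, define jets in $(\ell^2)^N$ by

$$\mathbf z_k^N=\frac{(z_{nT+k}-z_{nT})_{n<N}}{\sqrt{R_N}},\qquad\mathbf g_k^N=\frac{(g_{nT+k})_{n<N}}{\sqrt{R_N}},\qquad\varphi_k^N=\frac1{R_N}\sum_{n<N}(f_{nT+k}-f_{nT}).$$

For fixed $N$, these jets are pairwise compatible, as is seen by summing (2) over $n$. For fixed $k$ and $N\to\infty$, periodicity and $\sum a_j^2<\infty$ give

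$$\|\mathbf z_{k+1}^N-\mathbf z_k^N+h_k\mathbf g_k^N\|\to0.$$

Since $\|\mathbf g_0^N\|=1$, inequality (12) shows that $\|\mathbf g_k^N\|$ is bounded in $N$. So are $\|\mathbf z_k^N\|$ and, by compatibility with the jet of index $0$, the values $\varphi_k^N$.

Along a diagonal subsequence, all $\varphi_k^N$ and all $\langle\mathbf g_j^N,\mathbf g_k^N\rangle$ converge. Denote the limiting values by $\varphi_k$. The limiting matrix is positive semidefinite, so it is the Gram matrix of vectors $\mathbf g_k\in\ell^2$. Put $\mathbf z_k=-\sum_{j<k}h_j\mathbf g_j$. Passing to the limit in (2) shows that the jets $(\mathbf z_k,\mathbf g_k,\varphi_k)$ are pairwise compatible.

It remains to obtain a lower bound. Let $v_k=f_k-\gamma_k^2/2$, which is at least $\inf f$ by (1), and let $V_k=\varphi_k-\|\mathbf g_k\|^2/2$. The sums over $n$ telescope, so along the subsequence

$$V_{k+T}-V_k=\lim_N\frac{v_{NT+k}-v_k}{R_N}\ge0.$$

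Thus $\inf_kV_k>-\infty$. By Lemma 2.1, $(\mathbf z_k)$ is an exact trajectory of a lower bounded 1-smooth function on $\ell^2$. However,

$$\|\mathbf g_{jT}\|^2\ge\lim_N\frac{R_N-R_j}{R_N}=1,\qquad\forall j\in\mathbb N_0.$$

This contradicts the convergence of the exact method. Therefore $\sum\gamma_k^2<\infty$. □

## 5. Examples

The conditions can be evaluated by hand for common schedules.

**Step sizes away from $2/L$.** If $h_k\le2-c$ with $c>0$, then $ch_k\le\theta_k\le2h_k$. Each block meets a bounded number of windows, and conversely. Both (A) and (B) therefore reduce to $\sum t_k=\infty$ and $\sum B_n^2<\infty$. The latter holds if $\sum t_k\delta_k<\infty$. It also holds if $\sum t_k\delta_k^2<\infty$, because $B_n^2\le(3/L)\sum_{W_n}t_k\delta_k^2$. After discarding finitely many iterations, this covers the three theorems of Macedo and Bueno [2025].

**Step sizes tending to $2/L$.** Let $Lt_k=2-(k+1)^{-\sigma}$, with $0<\sigma<1$, and $\delta_k=(k+1)^{-\tau}$. Then $\theta_k\asymp(k+1)^{-\sigma}$, and $k+1\asymp(n+1)^{1/(1-\sigma)}$ on $I_n$. Hence $A_n\asymp(n+1)^{(\sigma-\tau)/(1-\sigma)}$. Each window is a single index. By Theorem 4.7, the IGM is convergent exactly when

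$$\tau>\max\{\sigma,1/2\}\quad(m=1),\qquad\tau>\frac{1+\sigma}2\quad(m\ge2).$$

For $\sigma=1/2$ and $\tau=2/3$, every step size is below $2/L$, the exact method is convergent, and the errors are quadratically summable. Nevertheless, the IGM can have a non-stationary limit point in the plane.

**Step sizes equal to $2/L$.** Let $t_k=1/L$ when $k+1$ is a perfect square and $t_k=2/L$ otherwise, with the same tolerances. At most iterations, (4) has no negative term to absorb the error. Here $k_n=n^2$ and $A_n\asymp(n+1)^{1-2\tau}$. The IGM is convergent exactly when $\tau>1/2$ for $m=1$, and exactly when $\tau>3/4$ for $m\ge2$.

**Step sizes above $2/L$.** Let $Lt_k$ alternate between $2.2$ and $1$. Without errors, apply compatibility to the first step and (4) to the second. For even $k$, this gives

$$f_{k+2}-f_k\le-0.14\gamma_k^2+0.6\gamma_k\gamma_{k+1}-0.75\gamma_{k+1}^2\le-0.02\gamma_k^2.$$

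Together with (12), this shows that the exact method is convergent on $\ell^2$. By Theorem 4.8, the IGM is convergent on $\ell^2$ exactly when $\sum\delta_k^2<\infty$.

## 6. Conclusions and Future Research

For prescribed step sizes in $[0,2/L]$, the tolerances that guarantee a vanishing gradient on all $L$-smooth functions with a minimizer have been determined in every dimension. The conditions for the line and for higher dimensions can differ only if the step sizes accumulate at $2/L$. For periodic step sizes of any magnitude, convergence on $\ell^2$ has been reduced to that of the exact method and the condition $\sum(t_k\delta_k)^2<\infty$.

Two questions are not settled here. The first is the characterization for non-periodic step sizes that exceed $2/L$ infinitely often. The second is the effect of assuming convexity or bounded iterates, since the staircase counterexamples have neither property.
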